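# A Short Proof of Asymptotic Normality for Asymmetric Kernel Density Estimators under Length Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns the two asymmetric kernel estimators of a density $f$ that Chaubey and Li proposed for length-biased data. We give a short, self-contained proof of their main limit theorem, the asymptotic normality of the estimator built on Cox's distribution function estimator. One moment identity supplies the bias, the variance and Lyapunov's condition, at interior points and at the origin, for both estimators. The proof uses their bandwidth conditions and part of their kernel conditions, and needs $f$ only to be bounded and Lipschitz at the point of estimation. Their assumption $E(X^{-2})<\infty$ is removed. This admits $f(0)>0$, in which case the variance at the origin, and the centring of the second estimator there, need a correction.

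We also show that the hypotheses of their uniform consistency theorems are contradictory. We prove uniform strong consistency under their rate condition when $f$ is continuous on $[0,\infty)$ and vanishes at infinity and the kernel has monotone tails, as the gamma kernel does.

## 1 Introduction

Under length-biased sampling one observes independent positive random variables $X_1,\dots,X_n$ with common density
$$g(t)=\mu^{-1}tf(t),\qquad t>0,\tag{1.1}$$
where $f$ is the density to be estimated and $\mu<\infty$ is its mean. Since $E(X_1^{-1})=1/\mu$, the harmonic mean $\mu_n=n/\sum_i X_i^{-1}$ converges to $\mu$ almost surely.

Cox [4] estimated the distribution function of $f$ by weighting $X_i$ in proportion to $1/X_i$, and Jones [6] smoothed that estimator with a symmetric kernel. Kernels supported on the half-line, such as those of Chen [3], avoid placing mass below zero. Mnatsakanov and Ruymgaart [7] studied the asymptotic normality of a related moment-type estimator in the length-biased model.

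The closest work is that of Chaubey and Li [1], who adapted the smoothing method of Chaubey, Sen and Sen [2] to (1.1). Their main limit theorem, Theorem 2.2 of [1], gives the asymptotic normality of their first estimator. Their Theorem 2.4 is the analogue for the second. The proofs treat four cases separately. They use a Taylor expansion of a ratio, the law of the iterated logarithm, six moment relations stated without proof, and a limit theorem from [2].

The present proof replaces these steps by one argument. We measure the error on the scale of the effective sample size, which removes the distinction between the interior and the origin. We then regard the length-biased kernel as a probability density. All three moments become expectations under this one law, and the bound on the bias also controls the variance. The only central limit theorem needed is Lyapunov's, whose use for kernel estimators goes back to Parzen [9] and is shared with [1]. Writing the mean of an estimator as an expectation under its kernel is also familiar, for example from [3].

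Theorem 2.2 below contains Theorem 2.2 of [1] in full. The companion theorems of [1] need repair. Theorems 2.1 and 2.3 there have contradictory hypotheses, and we give versions that apply to the gamma kernel. Theorem 2.4(b) there is false as printed, and we prove it when $f$ is Lipschitz at the origin.

Section 2 gives the identity and the results, numbered as in [1]. Section 3 contains examples. The proofs are in the appendix, where the proof of the main theorem (Section 4.2) can be read on its own after Lemma 2.1.

## 2 Preliminary Notions and Asymptotic Properties

Throughout, $q_n$ is a probability density on $(0,\infty)$ with mean $1$ and variance $v_n^2$, where $v_n\to0$, and $0\le\varepsilon_n\to0$. We often drop the index $n$. Integrals without limits are over $(0,\infty)$, and $M=\sup f$. For $x\ge0$ and $y=x+\varepsilon_n>0$, the estimators of [1] are
$$\tilde f_n^+(x)=\frac{\mu_n}{ny^2}\sum_{i=1}^n q_n\Big(\frac{X_i}{y}\Big),\qquad \hat f_n^+(x)=\frac{\mu_n}{ny^3}\sum_{i=1}^n X_i\,q_n\Big(\frac{X_i}{y}\Big).\tag{2.1}$$

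To treat them together, let $j=0$ for the first and $j=1$ for the second, and put
$$c=1+jv^2,\qquad w(u)=\frac{u^jq(u)}{c}.$$
Either estimator is then
$$f_n(x)=\frac{c\mu_n}{\mu}\,T_n(x),\qquad T_n(x)=\frac{\mu}{ny^2}\sum_{i=1}^n w\Big(\frac{X_i}{y}\Big).\tag{2.2}$$
The choice of $c$ makes $uw(u)$ a probability density. Let $U$ have this density, and define
$$W=v\,w(U),\qquad N=nvy^2,\qquad Z_i=\frac{\mu v}{\sqrt N}\,w\Big(\frac{X_i}{y}\Big).$$
Thus $\sqrt N\,T_n(x)=\sum_iZ_i$. The following identity is the key to the proof.

**Lemma 2.1** *For $k=1,2,3$,*
$$nE(Z_1^k)=\mu^{k-1}N^{1-k/2}\,E\big[W^{k-1}f(Uy)\big].\tag{2.3}$$

*Proof:* Substituting $t=uy$ in (1.1) gives
$$E\,w^k(X_1/y)=\frac{y^2}{\mu}\int w^{k-1}(u)f(uy)\,uw(u)\,du.$$
Multiply by $n(\mu v)^kN^{-k/2}$. ∎

### 2.1 The Estimator Based on Cox's Estimator

We begin with strong consistency.

**Theorem 2.1** *Suppose that*

*A. $f$ is continuous on $[0,\infty)$ and tends to $0$ at infinity;*

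*B. $\varepsilon_n>0$, $q_n$ is locally absolutely continuous, and $V_n=\int|(uq_n(u))'|\,du$ satisfies $V_n/\varepsilon_n=o(\sqrt n/\log\log n)$;*

*C\*. at least one of the following holds:*

- *(i) $q_n$ is nondecreasing on $(0,1/2]$ for large $n$;*
- *(ii) $E(X_1^{-2})<\infty$;*
- *(iii) $V_n/\varepsilon_n=O(\sqrt n/\log n)$.*

*Then $\sup_{x\ge0}|\tilde f_n^+(x)-f(x)|\to0$ almost surely.*

The main theorem is the following.

**Theorem 2.2** *Fix $x\ge0$ and suppose that*

*E. $f$ is bounded and, for some $L$, $|f(t)-f(x)|\le L|t-x|$ for all $t>0$;*

*F. $v_n\int q_n^2(u)\,du\to I_2$;*

*G. $\int(1+u^4)\,q_n^m(u)\,du=O(v_n^{1-m})$ for $m=1$ and $m=3$.*

*(a) If $x>0$, $nv_n\to\infty$, $nv_n^3\to0$ and $nv_n\varepsilon_n^2\to0$, then*
$$\sqrt{nv_n}\,\big(\tilde f_n^+(x)-f(x)\big)\xrightarrow{d}\mathcal N\Big(0,\frac{\mu I_2f(x)}{x^2}\Big).$$

*(b) If $x=0$, $nv_n\varepsilon_n^2\to\infty$ and $nv_n\varepsilon_n^4\to0$, then*
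$$\sqrt{nv_n\varepsilon_n^2}\,\big(\tilde f_n^+(0)-f(0)\big)\xrightarrow{d}\mathcal N\big(0,\mu I_2f(0)\big).$$

Here $\mathcal N(0,0)$ is the point mass at zero.

**Remark 1:** Theorem 2.2 of [1] is a special case. It assumes that $f$ is Lipschitz with some constant $L$. Then $f(t)^2\le2L\int_t^\infty f$, so both A and E hold. Condition F and the rates are the same as in [1]. Conditions G1 and G2(iii) of [1] state that $\int q^m=O(v^{1-m})$ and that $q^m/\int q^m$ has a bounded moment of order $4+\delta$, for $1\le m\le3$. These imply G. Conditions G2(i) and G2(ii) are not needed.

The variance in (b) is printed in [1] as $I_2f(0)$. That paper also assumes $E(X_1^{-2})=\mu^{-1}\int f(t)t^{-1}dt<\infty$, which forces $f(0)=0$, so the two formulas agree under its hypotheses. When $f(0)>0$, the factor $\mu$ is required.

**Remark 2:** Condition B is that of [1], since the substitution $t=uy$ gives
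$$\int\Big|\frac{\partial}{\partial x}\big[y^{-1}q(t/y)\big]\Big|\,dt=\frac{V_n}{y}.$$
Condition C of [1] asks that $uq_n(u)$ be bounded uniformly in $u$ and $n$. This is impossible. By Chebyshev's inequality, $q_n$ gives mass at least $3/4$ to $[1-2v_n,1+2v_n]$, so
$$\sup_u uq_n(u)\ge\frac{3(1-2v_n)}{16v_n}\to\infty.\tag{2.4}$$
Theorems 2.1 and 2.3 of [1] therefore hold vacuously. Section 3.2 shows that C cannot simply be deleted from the first of them, which is the reason for C\*.

### 2.2 The Estimator Based on the Empirical Distribution Function

**Theorem 2.3** *Suppose that A and B hold and that $uq_n(u)$ is nonincreasing on $[2,\infty)$ for large $n$. Then $\sup_{x\ge0}|\hat f_n^+(x)-f(x)|\to0$ almost surely.*

**Theorem 2.4** *Suppose that E, F and G hold.*

*(a) Part (a) of Theorem 2.2 holds with $\hat f_n^+$ in place of $\tilde f_n^+$.*

*(b) If $x=0$, $nv_n\varepsilon_n^2\to\infty$ and $nv_n\varepsilon_n^4\to0$, then*
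$$\sqrt{nv_n\varepsilon_n^2}\,\big(\hat f_n^+(0)-(1+v_n^2)f(0)\big)\xrightarrow{d}\mathcal N\big(0,\mu I_2f(0)\big).$$
*The factor $1+v_n^2$ may be omitted if $f(0)=0$ or $nv_n^5\varepsilon_n^2\to0$.*

**Remark 3:** For this estimator, [1] assumes that $g$, rather than $f$, is Lipschitz. Then $g(0)=0$ because $E(X_1^{-1})<\infty$, so $f(t)=\mu g(t)/t$ is bounded. The identity
$$x\{f(t)-f(x)\}=\mu\{g(t)-g(x)\}-f(t)(t-x)$$
gives E at every $x>0$. Hence Theorem 2.4(a) of [1] is included, and its condition $nv_n\varepsilon_n\to\infty$ is unnecessary.

At the origin a Lipschitz $g$ is not enough, as Section 3.3 shows. Likewise, for Theorem 2.3 a Lipschitz $g$ gives all of A except the existence of $f(0+)$. That limit is necessary for uniform convergence on $(0,\infty)$, because under B the estimator is continuous on $[0,\infty)$.

## 3 Examples and Discussion

### 3.1 The Gamma Kernel

Let $q$ be the gamma density with shape $v^{-2}$ and scale $v^2$. Its powers are multiples of gamma densities, and Stirling's formula gives G and F, with $I_2=1/(2\sqrt\pi)$. The mode of $q$ is $1-v^2$ and that of $uq(u)$ is $1$, so both monotonicity conditions hold for small $v$. Also $V_n=2q_n(1)\sim\sqrt{2/\pi}/v_n$. Thus B reads $\sqrt n\,v_n\varepsilon_n/\log\log n\to\infty$.

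### 3.2 Conditions A and B Alone Do Not Give Consistency

Take $f(t)=e^{-t}$. For large $n$ put $\ell=\log n$ and
$$v_n=\ell^{-1/8},\qquad\delta_n=\ell^{-3/4},\qquad a_n=(n\ell)^{-1/2},\qquad\varepsilon_n=\frac{a_n}{2\delta_n}.$$
Let $s_n$ be the triangular density with centre $\delta_n$ and half-width $\delta_n/n$. Set $q_n=(1-1/n)\gamma_n+s_n/n$, where $\gamma_n$ is the gamma density that gives $q_n$ mean $1$ and variance $v_n^2$.

The shape of $\gamma_n$ is asymptotic to $v_n^{-2}$, and $s_n/n$ contributes $O(1)$ to $V_n$. Hence $V_n/\varepsilon_n=O(\sqrt n\,\ell^{-1/8})$, and B holds.

The independent events $\{a_n/2\le X_n\le a_n\}$ have probabilities of order $1/(n\log n)$, so almost surely infinitely many occur. On such an event $y=X_n/\delta_n\ge\varepsilon_n$. Since $q_n(\delta_n)\ge1/\delta_n$, the $n$th summand alone gives
$$\tilde f_n^+(y-\varepsilon_n)\ge\frac{\mu_n\delta_n}{nX_n^2}\ge\mu_n\ell^{1/4}.$$
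The uniform error is therefore almost surely unbounded.

### 3.3 A Lipschitz $g$ Does Not Give Normality at the Origin

Take $f(t)\propto\sqrt t\,e^{-t}$, the gamma kernel, $v_n=n^{-1/8}$ and $\varepsilon_n=n^{-1/4}$. All hypotheses of Theorem 2.4(b) of [1] hold, and that statement asserts $\sqrt N\hat f_n^+(0)\to0$ in probability, where $N=n^{3/8}$.

By (2.3) and (4.4) below, $\sqrt N\,T_n(0)$ has bounded variance. Its mean $\sqrt N\,Ef(U\varepsilon_n)$ is at least a positive multiple of $\sqrt{N\varepsilon_n}=n^{1/16}$. So in fact $\sqrt N\hat f_n^+(0)\to\infty$ in probability.

## 4 Appendix

### 4.1 Proof of Theorems 2.1 and 2.3

We use the integration by parts of Nadaraya [8], together with a weighted bound for the empirical process. Sharper bounds of this kind are classical (Csáki [5]), but the weak form needed here can be proved directly. Let $G$ and $G_n$ be the distribution function and the empirical distribution function of the $X_i$, and put $\lambda_n=n^{-1/2}\log\log n$.

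**Lemma 4.1** *Almost surely, for all large $n$ and all $t>0$,*
$$|G_n(t)-G(t)|\le24\lambda_n\big(\sqrt{G(t)}+n^{-1/2}\big).$$

*Proof:* For $0<a\le1$ let $D_n(a)=\sup\{n|G_n(t)-G(t)|:G(t)\le a\}$. With independent random signs $\sigma_i$, put
$$S(t)=\sum_{i\le n}\sigma_iI\{X_i\le t\},\qquad S=\sum_{i\le n}\sigma_iI\{G(X_i)\le a\}.$$
We use two textbook inequalities [10, Lemma 2.3.1 and Proposition A.1.2].

- Symmetrization: $E\Phi(D_n(a))\le E\Phi(2\sup_{G(t)\le a}|S(t)|)$ for convex nondecreasing $\Phi$.
- Lévy's inequality: $P(\max_{k\le n}|R_k|>z)\le2P(|R_n|>z)$ for partial sums $R_k$ of independent symmetric variables.

Given the data, the $S(t)$ with $G(t)\le a$ are partial sums of $S$, once its terms are ordered by the size of $X_i$. Hence, for $0<\theta\le1/2$,
$$Ee^{\theta D_n(a)}\le2Ee^{2\theta|S|}\le4\{1+a(\cosh2\theta-1)\}^n\le4e^{4na\theta^2}.$$
The sequence $e^{\theta D_n(a)}$ is a submartingale in $n$. For integers $0\le l\le m$, Doob's maximal inequality with $\theta=2^{l-m-1}$ gives
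$$P\Big(\max_{n\le4^m}D_n(4^{-l})>6\cdot2^{m-l}\log m\Big)\le4e\,m^{-3}.$$
This is summable over $l\le m$ and $m\ge2$, so almost surely only finitely many of these events occur.

Given $n$ and $t$, choose $m$ with $4^{m-1}<n\le4^m$, and the largest $l\le m$ with $G(t)\le4^{-l}$. Then $2^{m-l}\le4\sqrt{nG(t)}+1$, and $\log m\le\log\log n$ for large $n$. ∎

*Proof of the theorems:* Since $c\mu_n/\mu\to1$ almost surely and $f$ is bounded, it suffices to treat $T_n$.

*The mean.* By (2.3), $ET_n(x)=Ef(Uy)$. On $\{|u-1|>\delta\}$ we have $u^{j+1}\le(1+1/\delta)^2(u-1)^2$, so $P(|U-1|>\delta)\le(1+1/\delta)^2v^2\to0$. By A, the bounded quantity $\sup_x|f(u(x+\varepsilon))-f(x)|$ tends to $0$ as $(u,\varepsilon)\to(1,0)$. Hence $ET_n\to f$ uniformly.

*The fluctuation.* Below, $K$ denotes constants depending only on $f$. Since $G(t)\le Kt^2$, Lemma 4.1 gives, almost surely for large $n$,
$$|G_n(t)-G(t)|\le K\lambda_n(t+n^{-1/2}),\qquad t>0.\tag{4.1}$$
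Put $h(u)=uq(u)$. As $h$ is integrable, $\sup h\le V$. So $V\to\infty$ by (2.4), and B gives $\varepsilon\ge n^{-1/2}$ for large $n$. Also $uq'=h'-q$, whence $\int u|q'|\le V+1$. Writing $w(s)=-\int_s^\infty w'$ and using Fubini's theorem,
$$T_n(x)-ET_n(x)=-\frac{\mu}{y^2}\int(G_n-G)(uy)\,w'(u)\,du.\tag{4.2}$$
Because $y\ge\varepsilon\ge n^{-1/2}$, (4.1) and (4.2) give
$$\sup_x|T_n(x)-ET_n(x)|\le\frac{K\lambda_n}{\varepsilon}\int(1+u)|w'(u)|\,du.\tag{4.3}$$

Under C\*(i),
$$\int|q'|\le q(1/2)+2\int u|q'|\le4V+2.$$
Under the hypothesis of Theorem 2.3,
$$\int(1+u)|h'|\le3V+3h(2)+\int_2^\infty h\le6V+1.$$
In both cases the right side of (4.3) is $O(\lambda_nV/\varepsilon)$, which tends to $0$ by B.

It remains to treat $j=0$ under C\*(ii) or C\*(iii). Take $\tau_n=n^{-1/2}$ in the first case and $\tau_n=n^{-1/2}(\log n)^{-2/3}$ in the second. Then $\sum_nG(\tau_n)<\infty$ and $\tau_n\downarrow0$, so almost surely $G_n(\tau_n)=0$ for large $n$. Using $G(t)\le Kt^2$ for $t\le\tau_n$ and (4.1) for $t>\tau_n$, we obtain
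$$|G_n(t)-G(t)|\le\frac{K\lambda_n t}{\sqrt n\,\tau_n},\qquad t>0.$$
Thus (4.2) is at most $K\lambda_n(V+1)/(\sqrt n\,\tau_n\varepsilon)$ in absolute value, which tends to $0$ in either case. ∎

### 4.2 Proof of Theorems 2.2 and 2.4

*Proof:* The rates in (a), and those in (b), imply
$$N\to\infty,\qquad\sqrt N\,(xv+\varepsilon)\to0.$$
We work under these two conditions, for both values of $j$ at once.

*Step 1: the kernel.* We have
$$E|U-1|=O(v),\qquad EW^2=O(1),\qquad EW\to I_2.\tag{4.4}$$
Indeed, F, G and the Cauchy–Schwarz inequality give these through
$$E|U-1|\le v\Big(\int u^{2j+2}q\Big)^{1/2},\qquad EW^2\le v^2\int u^{3j+1}q^3,$$
$$\Big|c^2EW-v\int q^2\Big|\le v\int|u-1|(1+u+u^2)\,q^2\le v^2\Big(\int(1+u+u^2)^2q^3\Big)^{1/2}=O(v).$$

*Step 2: the three moments.* By E and (4.4),
$$b:=E|f(Uy)-f(x)|\le L\big(yE|U-1|+\varepsilon\big)=O(xv+\varepsilon),$$
so $\sqrt N\,b\to0$. The same quantity controls the second moment, because
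$$E\big[W|f(Uy)-f(x)|\big]\le(Mb\,EW^2)^{1/2}\to0.$$
Reading (2.3) with $k=1,2,3$ therefore gives
$$nEZ_1=\sqrt N f(x)+o(1),\qquad nEZ_1^2\to\mu I_2f(x),\qquad nEZ_1^3\le\frac{\mu^2M\,EW^2}{\sqrt N}\to0.$$
Also $n(EZ_1)^2\le M^2vy^2\to0$. Hence $n\operatorname{Var}Z_1\to\mu I_2f(x)$ and $nE|Z_1-EZ_1|^3\le8nEZ_1^3\to0$. Lyapunov's theorem, or Chebyshev's inequality if the limiting variance is zero, yields
$$\sqrt N\,\big(T_n(x)-f(x)\big)\xrightarrow{d}\mathcal N\big(0,\mu I_2f(x)\big).\tag{4.5}$$

*Step 3: the harmonic mean.* We use the usual truncation, splitting $1/X_i$ according to whether $X_i\le\delta$ or $X_i>\delta$. The first part has mean at most $M\delta/\mu$, and the second has second moment at most $1/(\mu\delta)$. With $\delta=n^{-1/3}$,
$$E\big|\mu_n^{-1}-\mu^{-1}\big|\le\frac{2M\delta}{\mu}+\frac1{\sqrt{n\mu\delta}}=O(n^{-1/3}).$$
Since $N^3/n^2=y^2N(vy)^2\le y^2N(xv+\varepsilon)^2\to0$, we have $\sqrt N=o(n^{1/3})$. Thus $\sqrt N(\mu_n/\mu-1)\to0$ in probability. Now (2.2), (4.5) and Slutsky's lemma give
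$$\sqrt N\,\big(f_n(x)-cf(x)\big)\xrightarrow{d}\mathcal N\big(0,\mu I_2f(x)\big).$$

For $x=0$ we have $N=nv\varepsilon^2$, and this is part (b) of both theorems. For $x>0$ we have $N\sim nvx^2$ and $\sqrt N(c-1)\le\sqrt N\,v^2\to0$, which gives part (a) of both. ∎
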